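# Sharp Last-Iterate Rates for a Self-Adaptive Forward-Backward Scheme in Convex Minimization

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kankam et al. proved that a self-adaptive forward-backward algorithm converges weakly to a minimizer of a sum $F+G$ of convex functions on a Hilbert space, provided that $\nabla F$ is Lipschitz continuous and a minimizer exists. For the same algorithm and hypotheses, we prove that the objective gap, the subgradient norm and the fixed point residual are $o(1/n)$ at the last iterate. After adding a test that needs no further evaluations, we obtain weak convergence for every continuous gradient. If, in addition, $\nabla F$ has a concave modulus of continuity $\Omega$ and the step size rule has no additive term, the gap and the subgradient norm are $O(\Omega(1/n))$ at every iteration that passes the test. Examples show that these two orders are sharp and that the test cannot be omitted. The main tool is a version of Brézis' regularizing estimate that tolerates a fixed relative error. For convex minimization with constant steps, it also gives a last-iterate subgradient bound of order $1/n$ for Tseng's method and for the hybrid proximal extragradient method.

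2020 *Mathematics Subject Classification.* 65K05, 90C25, 47J25.

*Key words and phrases.* forward-backward algorithm, self-adaptive step size, last-iterate rate, Moreau envelope, relative error.

## 1. Introduction and Preliminaries

Many models in imaging, signal recovery and learning minimize a differentiable loss plus a nonsmooth penalty. The smoothness constant of the loss is often unknown, which makes self-adaptive step sizes attractive. Since a computation normally returns its most recent point, it is useful to have error bounds for that point.

Let $\mathbb H$ be a real Hilbert space, let $F:\mathbb H\to\mathbb R$ be convex and differentiable, and let $G:\mathbb H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. We study the problem

$$\min_{e\in\mathbb H}\ \Phi(e):=F(e)+G(e).\tag{1.1}$$

For each $\eta>0$, its solutions are the fixed points of the forward-backward operator

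$$T_\eta e=\operatorname{prox}_{\eta G}(e-\eta\nabla F(e)).$$

The model for last-iterate bounds is the estimate of Brézis [4] for the flow $-\dot e(t)\in\partial\Phi(e(t))$:

$$\operatorname{dist}(0,\partial\Phi(e(t)))\le\|\xi\|+\frac{\|e(0)-x\|}{t},\qquad \xi\in\partial\Phi(x).\tag{1.2}$$

In 1991, Güler [10] obtained discrete counterparts for the exact proximal point method. In 2016, Davis and Yin [8] proved $o(1/n)$ rates for the iteration $e_{n+1}=T_\eta e_n$, with a step determined by the Lipschitz constant of $\nabla F$. In these cases the residual decreases monotonically, and the proofs use this fact.

A second family of methods corrects the point $d_n=T_{\eta_n}e_n$ by means of the vector

$$\mathrm E_n=e_n-d_n-\eta_n(\nabla F(e_n)-\nabla F(d_n)).$$

In 1997, He [11] used such directions in projection and contraction methods. In 2000, Tseng [23] studied the update $e_{n+1}=e_n-\mathrm E_n$, which fits the hybrid proximal extragradient framework of Solodov and Svaiter [21]. The complexity bounds in [5, 14, 15] for this family concern averages or the best iterate. For monotone problems, last-iterate residual bounds of order $n^{-1/2}$ are known for the extragradient method and some of its variants [6, 9, 22].

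Recently, Kankam, Kesornprom, Tan, Cholamjiak, Sukson and Cholamjiak [13] proposed the scheme

$$e_{n+1}=e_n-\sigma\theta_n\mathrm E_n,\qquad \theta_n=\frac{(1-\omega_n)\|e_n-d_n\|^2}{\|\mathrm E_n\|^2},\qquad \omega_n=\mu(1+\ell_n),\tag{1.3}$$

with the step sizes

$$\eta_{n+1}=\min\left\{\frac{\omega_n\|e_n-d_n\|}{\|\nabla F(e_n)-\nabla F(d_n)\|},\ (1+\ell_n)\eta_n+\delta_n\right\}.\tag{1.4}$$

Here $\mu\in(0,1)$, $\sigma\in(0,2)$, $\eta_1>0$, and $(\ell_n)$, $(\delta_n)$ are nonnegative and summable. The fraction in (1.4) is $+\infty$ when its denominator vanishes. If $\nabla F$ is Lipschitz continuous and (1.1) is solvable, then $(e_n)$ converges weakly to a solution [13, Theorem 2.3]. An anchored variant converges strongly [13, Theorem 2.5]. No rates are given there.

Without Lipschitz continuity, Bello Cruz and Nghia [3] and Salzo [18] proved weak convergence of line search methods under uniform continuity assumptions on $\nabla F$. Oikonomidis et al. [16] treated adaptive methods without line search in finite dimensions. For locally $\nu$-Hölder gradients, they bounded the best objective gap by $O(n^{-\nu})$. Accelerated methods, such as those in [12, 20], have faster rates. Our results concern the unaccelerated family above, for which we know of no earlier last-iterate subgradient bound of order $1/n$ with a general $G$.

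We use three standard lemmas.

**Lemma 1.1.** [17] *Let $S\subset\mathbb H$ be nonempty. If $(\|e_n-p\|)$ converges for every $p\in S$ and all weak sequential cluster points of $(e_n)$ belong to $S$, then $(e_n)$ converges weakly to a point of $S$.*

**Lemma 1.2.** [2] *Let $\Phi$ be proper, lower semicontinuous and convex, and let $\lambda>0$. The Moreau envelope*

$$\Phi_\lambda(e)=\min_x\Big\{\Phi(x)+\frac{\|x-e\|^2}{2\lambda}\Big\}$$

*is convex, has a $(1/\lambda)$-Lipschitz gradient, and has the same infimum and minimizers as $\Phi$. If $p=\operatorname{prox}_{\lambda\Phi}e$ and $w=\nabla\Phi_\lambda(e)$, then $e-p=\lambda w$ and $\Phi_\lambda(e)=\Phi(p)+\frac\lambda2\|w\|^2$. Moreover,*

$$\|p-x\|^2\le\|e-x\|^2+2\lambda(\Phi(x)-\Phi_\lambda(e)),\qquad x\in\operatorname{dom}\Phi,\tag{1.5}$$

$$\Phi_\lambda(e)\ge\Phi(x)+\langle\xi,e-x\rangle-\tfrac\lambda2\|\xi\|^2,\qquad \xi\in\partial\Phi(x).\tag{1.6}$$

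**Lemma 1.3.** [3, 4] *Let $e\in\mathbb H$.*

*(1) If $0<\eta\le\eta'$, then $\|e-T_\eta e\|\le\|e-T_{\eta'}e\|\le(\eta'/\eta)\|e-T_\eta e\|$.*

*(2) As $\eta\downarrow0$, $\operatorname{prox}_{\eta G}e$ converges strongly to the projection of $e$ onto $\overline{\operatorname{dom}G}$.*

**Highlights.** Assume that (1.1) is solvable.

- For Lipschitz $\nabla F$, the unchanged scheme (1.3)–(1.4) has last-iterate rates $o(1/n)$ on its whole parameter range (Theorem 2.6).
- With an added acceptance test, continuity of $\nabla F$ suffices for weak convergence (Theorem 2.5). If also $\delta_n\equiv0$, a concave modulus $\Omega$ of $\nabla F$ gives the rate $O(\Omega(1/n))$ at accepted iterations, although the algorithm does not know $\Omega$ (Theorem 2.6).
- For Lipschitz $\nabla F$ and nonsummable anchoring weights of order $O(n^{-\alpha})$, $0<\alpha\le1$, the anchored variant has objective gap $o(n^{-\alpha})$ (Theorem 2.7).
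- An analogue of (1.2) holds for proximal steps with any fixed relative error below one (Lemma 2.4 and Corollary 2.8).

Section 2 contains the algorithm and the proofs. Section 3 gives examples of sharpness, and Section 4 concludes.

## 2. Main Theorem

In this section, $F$ and $G$ are as in (1.1), $\nabla F$ is continuous, and $S=\operatorname{argmin}\Phi$ is nonempty. We write $\Phi^*=\min\Phi$ and $D=\operatorname{dist}(e_1,S)$.

**Algorithm 2.1.** (Adaptive forward-backward algorithm with an acceptance test)

**Initialization:** Take $e_1\in\mathbb H$ and the parameters of (1.3)–(1.4). Choose $q$ with

$$\mu<q<1-\frac{\sigma(1-\mu)}2,$$

which is possible because $\sigma<2$.

**Step 1.** Compute $d_n=T_{\eta_n}e_n$ and $r_n=e_n-d_n$. If $r_n=0$, stop, since $e_n\in S$. Otherwise compute $\eta_{n+1}$ by (1.4) and put

$$q_n=\frac{\eta_n\|\nabla F(e_n)-\nabla F(d_n)\|}{\|r_n\|}.$$

**Step 2.** If $\max\{q_n,\omega_n\}\le q$, call $n$ *accepted* and define $e_{n+1}$ by (1.3). Otherwise call $n$ *rejected* and put $e_{n+1}=e_n$. Increase $n$ by one and return to Step 1.

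We treat infinite runs. The nonasymptotic bounds hold, with the same proofs, for runs that stop. The definition of $d_n$ gives

$$v_n:=\mathrm E_n/\eta_n\in\partial\Phi(d_n).$$

In particular, $\mathrm E_n=0$ implies $d_n\in S$. Whenever we discuss the schemes of [13], we assume that they are well defined, that is, $\mathrm E_n\ne0$ for all $n$.

**Lemma 2.2.** *Let $(\eta_n)$ satisfy (1.4) along any sequence $(e_n)$ with $r_n\neq0$.*

*(1) The sequence $(\eta_n)$ converges, and hence $\bar\eta:=\sup_n\eta_n<\infty$. If $\delta_n\equiv0$, then $\eta_m\le B\eta_n$ for $m\ge n$, where $B=\prod_n(1+\ell_n)$.*

*(2) There is $n_0$, depending only on the parameters, such that $\eta_{n+1}\le\vartheta\eta_n$ for every rejected $n\ge n_0$, where $\vartheta=(\mu+q)/(2q)<1$.*

*(3) If $\nabla F$ is $L$-Lipschitz, then $\eta_n\ge\min\{\eta_1,\mu/L\}$, and all large $n$ are accepted.*

*Proof.* Induction gives $\eta_n\le(\eta_1+\sum_k\delta_k)\prod_k(1+\ell_k)$, as well as the assertion for $\delta_n\equiv0$. The positive parts of $\eta_{n+1}-\eta_n$ are therefore summable, so $(\eta_n)$ converges.

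Next, (1.4) gives $q_n\eta_{n+1}\le\omega_n\eta_n$. Choose $n_0$ so that $\omega_n\le(\mu+q)/2$ for $n\ge n_0$. A rejected $n\ge n_0$ has $q_n>q$, which proves (2).

In (3), the lower bound follows by induction. The limit of $(\eta_n)$ is then positive, so $q_n\le\omega_n\eta_n/\eta_{n+1}\to\mu<q$. □

Put $s_n=\sigma\theta_n\eta_n$ for accepted $n$ and $s_n=0$ for rejected $n$, so that $e_{n+1}=e_n-s_nv_n$. Define the positive constants

$$a=\frac{\sigma(1-q)}4,\qquad\beta=2(1-q)-\sigma(1-\mu).$$

**Lemma 2.3.** *If $n$ is accepted, then*

$$s_n\ge a\eta_n,\quad \|v_n\|\le\frac{2\|r_n\|}{\eta_n},\quad\langle v_n,r_n\rangle\ge0,\quad 2a\|r_n\|\le\|e_{n+1}-e_n\|\le2\|r_n\|.\tag{2.1}$$

*For every $n$, every $x\in\operatorname{dom}\Phi$ and every $\lambda\ge\eta_n/\beta$,*

$$\|e_{n+1}-x\|^2\le\|e_n-x\|^2+2s_n\Big(\Phi(x)-\Phi(d_n)-\frac{\beta\|r_n\|^2}{2\eta_n}\Big),\tag{2.2}$$

$$\|e_{n+1}-x\|^2\le\|e_n-x\|^2+2s_n\big(\Phi(x)-\Phi_\lambda(e_n)\big).\tag{2.3}$$

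*Proof.* There is nothing to prove for rejected $n$. For accepted $n$ we have $\|\mathrm E_n-r_n\|\le q\|r_n\|$. Hence

$$\langle r_n,\mathrm E_n\rangle\ge(1-q)\|r_n\|^2,\qquad 0<\|\mathrm E_n\|\le2\|r_n\|.$$

Together with $1-\omega_n\ge1-q$, these inequalities give all of (2.1) except its last bound. Since $\omega_n\ge\mu$,

$$\begin{aligned}\|e_{n+1}-d_n\|^2&=\|r_n\|^2-2\sigma\theta_n\langle r_n,\mathrm E_n\rangle+\sigma^2\theta_n(1-\omega_n)\|r_n\|^2\\&\le(1-\beta\sigma\theta_n)\|r_n\|^2.\end{aligned}$$

This gives the last bound in (2.1). Insert it, along with $v_n\in\partial\Phi(d_n)$, into the identity

$$\|e_{n+1}-x\|^2-\|e_n-x\|^2=\|e_{n+1}-d_n\|^2-\|e_n-d_n\|^2+2s_n\langle v_n,x-d_n\rangle.\tag{2.4}$$

The result is (2.2). Finally, (2.3) follows from $\Phi_\lambda(e_n)\le\Phi(d_n)+\|r_n\|^2/(2\lambda)$. □

Inequality (2.3) is a relaxed form of the evolution variational inequality for gradient flows [1]. The next lemma shows that it implies an analogue of (1.2). The use of the envelope as a Lyapunov function in part (1) follows Davis and Drusvyatskiy [7]. Testing at points taken from the trajectory is familiar from last-iterate analysis [19]. The additional step here is the approximate Hermite–Hadamard inequality (2.7), which replaces monotonicity of the residual.

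**Lemma 2.4.** *Let $\Phi$ be any proper, lower semicontinuous and convex function, and let $\lambda>0$. Suppose that $e_j,\dots,e_m\in\mathbb H$ and $s_j,\dots,s_{m-1}\ge0$ satisfy (2.3) for $j\le n<m$ and all $x\in\operatorname{dom}\Phi$. Put $h_n=\Phi_\lambda(e_n)$ and $w_n=\nabla\Phi_\lambda(e_n)$.*

*(1) For $j\le n<m$,*

$$h_{n+1}\le h_n-\tfrac12s_n\|w_n\|^2,\qquad\|e_{n+1}-e_n\|\le2\lambda\|w_n\|.$$

*(2) Whenever $\xi\in\partial\Phi(x)$,*

$$\|w_m\|\le3\|\xi\|+\frac{3\|e_j-x\|}{3\lambda+\sum_{n=j}^{m-1}s_n}.\tag{2.5}$$

*Proof.* Write $p_n=\operatorname{prox}_{\lambda\Phi}e_n$. Taking $x=p_n$ in (2.3) gives

$$\|e_{n+1}-p_n\|^2\le\|e_n-p_n\|^2-s_n\lambda\|w_n\|^2.$$

Both claims in (1) follow, because $h_{n+1}\le\Phi(p_n)+\|e_{n+1}-p_n\|^2/(2\lambda)$ and $\|e_n-p_n\|=\lambda\|w_n\|$.

For (2), append an auxiliary step to the finite sequence. Put $M=m+1$, $s_m=\lambda$ and $e_M=p_m$. By (1.5), this step also satisfies (2.3), and hence (1). For $j\le k\le m$, define

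$$\tau_k=\sum_{n=k}^ms_n,\qquad g_k=h_k-h_M,\qquad I_k=\sum_{n=k}^ms_ng_n.$$

The sequence $(g_k)$ is nonnegative and nonincreasing. Summing (2.3), we obtain

$$2I_k\le\|e_k-z\|^2-\|e_M-z\|^2+2\tau_k(\Phi(z)-h_M),\qquad z\in\operatorname{dom}\Phi.\tag{2.6}$$

We claim that

$$2I_k\le(\tau_k+2\lambda)g_k.\tag{2.7}$$

Since $I_k\le\tau_kg_k$, the claim holds when $\tau_k\le2\lambda$. It also holds when $2I_k\le\tau_kg_k$. So assume that $\tau_k>2\lambda$ and $2I_k>\tau_kg_k$, and put $\Delta=e_k-e_M$.

First take $z=p_k$ in (2.6). Since $e_M-p_k=\lambda w_k-\Delta$, we get

$$\|\Delta\|^2-2\lambda\langle\Delta,w_k\rangle+\tau_k\lambda\|w_k\|^2\le2\tau_kg_k-2I_k\le\tau_kg_k.$$

The left side is at least $(1-\lambda/\tau_k)\|\Delta\|^2$. Therefore $\|\Delta\|^2\le2\tau_kg_k$.

Next take $z=(p_k+p_M)/2$. Then

$$\|e_k-z\|^2-\|e_M-z\|^2=\lambda\langle\Delta,w_k+w_M\rangle,$$

and convexity gives

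$$\Phi(z)-h_M\le\frac{g_k}2-\frac\lambda4\big(\|w_k\|^2+\|w_M\|^2\big).$$

By (2.6) and Young's inequality,

$$\begin{aligned}2I_k&\le\tau_kg_k+\lambda\langle\Delta,w_k+w_M\rangle-\frac{\tau_k\lambda}2\big(\|w_k\|^2+\|w_M\|^2\big)\\&\le\tau_kg_k+\frac{\lambda\|\Delta\|^2}{\tau_k}\le(\tau_k+2\lambda)g_k.\end{aligned}$$

This proves (2.7).

For $j\le k<m$, it follows that

$$I_{k+1}=I_k-s_kg_k\le\Big(1-\frac{2s_k}{\tau_k+2\lambda}\Big)I_k\le\Big(\frac{\tau_{k+1}+2\lambda}{\tau_k+2\lambda}\Big)^2I_k.$$

Thus $I_k/(\tau_k+2\lambda)^2$ is nonincreasing in $k$. Since $\tau_m=\lambda$ and $I_m=\lambda g_m\ge\lambda^2\|w_m\|^2/2$, we conclude that

$$\frac{\|w_m\|^2}9\le\frac{2I_j}{(\tau_j+2\lambda)^2}.\tag{2.8}$$

Finally, put $Y=\|e_M-x\|$. By (1.6), $\Phi(x)-h_M\le\|\xi\|Y+\lambda\|\xi\|^2/2$. Hence (2.6), with $k=j$ and $z=x$, yields

$$\begin{aligned}2I_j&\le\|e_j-x\|^2-Y^2+2\tau_j\|\xi\|Y+\tau_j\lambda\|\xi\|^2\\&\le\|e_j-x\|^2+\tau_j(\tau_j+\lambda)\|\xi\|^2.\end{aligned}$$

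Substituting this into (2.8) and taking square roots gives (2.5). □

**Theorem 2.5.** *Let $\nabla F$ be continuous, let $S\ne\emptyset$, and let $(e_n)$ be generated by Algorithm 2.1.*

*(1) The sequence $(e_n)$ converges weakly to a point of $S$, and there are infinitely many accepted indices $n_1<n_2<\cdots$.*

*(2) Suppose also that $\eta_m\le B\eta_n$ for all $m\ge n$, as is the case when $\delta_n\equiv0$ or $\inf_n\eta_n>0$. Then there are constants $C_1,C_2\ge1$, depending only on $\mu,\sigma,q,B$, such that*

$$\|r_m\|\le C_1\|r_j\|\quad\text{whenever } j\le m\text{ and } m\text{ is accepted},\tag{2.9}$$

$$k\|r_{n_k}\|\le C_2D\quad\text{for all }k,\qquad\lim_{k\to\infty}k\|r_{n_k}\|=0.\tag{2.10}$$

*Proof.* (1) By (2.2) and (2.1), $(\|e_n-p\|)$ is nonincreasing for each $p\in S$, and

$$\sum_ns_n(\Phi(d_n)-\Phi^*)<\infty,\qquad\sum_{n\text{ accepted}}\|r_n\|^2<\infty.\tag{2.11}$$

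*Case 1: $\sum_ns_n=\infty$.* Take $\lambda=\bar\eta/\beta$. The sequence $(\Phi_\lambda(e_n))$ is nonincreasing by Lemma 2.4(1), and $\sum_ns_n(\Phi_\lambda(e_n)-\Phi^*)<\infty$ by (2.3). Thus $\Phi_\lambda(e_n)\to\Phi^*$. By weak lower semicontinuity, every weak cluster point minimizes $\Phi_\lambda$ and so belongs to $S$. Lemma 1.1 applies.

*Case 2: $\sum_ns_n<\infty$.* We first show that $\eta_n\to0$ and that $(e_n)$ converges strongly. If only finitely many indices are accepted, then $(e_n)$ is eventually constant, and $\eta_n\to0$ by Lemma 2.2(2).

Otherwise $\eta_n\to0$ by (2.1) and Lemma 2.2(1). Put $t_k=\sum_{n\ge k}s_n>0$. Every tail of the series $\sum_ks_k/t_k$ is at least one, so this series diverges. In view of (2.11), $t_k(\Phi(d_k)-\Phi^*)\to0$ along some subsequence of accepted indices. Summing (2.2) with $x=d_k$ gives

$$\|e_n-d_k\|^2\le\|r_k\|^2+2t_k(\Phi(d_k)-\Phi^*),\qquad n\ge k.$$

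The right side tends to zero along that subsequence. Hence $(e_n)$ is a Cauchy sequence.

Let $\bar e$ be the limit, and suppose that $\bar e\notin S$. By Lemma 1.3(1) and the continuity of $T_{\bar\eta}$,

$$\liminf_{n\to\infty}\frac{\|r_n\|}{\eta_n}\ge\frac{\|\bar e-T_{\bar\eta}\bar e\|}{\bar\eta}>0.\tag{2.12}$$

Since proximal operators are nonexpansive, Lemma 1.3(2) shows that $(d_n)$ converges strongly to the projection $\bar d$ of $\bar e$ onto $\overline{\operatorname{dom}G}$. If $\bar d=\bar e$, then $q_n\to0$ by (2.12) and the continuity of $\nabla F$. If $\bar d\ne\bar e$, then $\|r_n\|$ has a positive limit and the gradient differences are bounded, so again $q_n\to0$.

The first term in (1.4) equals $\omega_n\eta_n/q_n$. Thus $\eta_{n+1}\ge\eta_n$ for all large $n$, which contradicts $\eta_n\to0$. So $\bar e\in S$.

If only finitely many indices were accepted, Case 2 would give $e_n\in S$ for some $n$, and the algorithm would stop. This proves (1).

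(2) Let $j\le m$ both be accepted. Inequality (2.3) holds for all $n\ge j$ with $\lambda=B\eta_j/\beta$. Apply (2.1), Lemma 2.4(1), and (2.5) with $x=d_j$ and $\xi=v_j$. This gives

$$a\|r_m\|\le\lambda\|\nabla\Phi_\lambda(e_m)\|\le3\lambda\|v_j\|+\|r_j\|\le(1+6B/\beta)\|r_j\|.$$

If $j$ is rejected, let $i\le m$ be the next accepted index. Then $e_i=e_j$, so $\|r_i\|\le B\|r_j\|$ by Lemma 1.3(1). Hence (2.9) holds with $C_1=B(1+6B/\beta)/a$.

Now put $\lambda_n=\beta^{-1}\sup_{m\ge n}\eta_m$ and $b=a\beta/B$. The sequence $(\lambda_n)$ is nonincreasing, and $s_n/\lambda_n\ge b$ for accepted $n$. Define

$$\psi_n=\lambda_n\big(\Phi_{\lambda_n}(e_n)-\Phi^*\big)=\min_x\Big\{\lambda_n(\Phi(x)-\Phi^*)+\tfrac12\|x-e_n\|^2\Big\}\ge0.$$

This minimum does not increase when $\lambda_n$ is decreased. Therefore Lemma 2.4(1), applied to step $n$ with $\lambda=\lambda_n$, gives

$$\psi_n-\psi_{n+1}\ge\frac{s_n}{2\lambda_n}\big\|\lambda_n\nabla\Phi_{\lambda_n}(e_n)\big\|^2.$$

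For accepted $n$, the right side is at least $\frac12a^2b\|r_n\|^2$. Also, summing (2.3) with $\lambda=\lambda_n$ and $x=P_Se_1$ gives $2b\sum_k\psi_{n_k}\le D^2$. It follows that

$$\sum_{k\ge1}k\|r_{n_k}\|^2=\sum_{k\ge1}\sum_{l\ge k}\|r_{n_l}\|^2\le\frac2{a^2b}\sum_{k\ge1}\psi_{n_k}\le\frac{D^2}{a^2b^2}.$$

By (2.9),

$$k^2\|r_{n_k}\|^2\le4C_1^2\sum_{k/2\le l\le k}l\|r_{n_l}\|^2.$$

This proves (2.10) with $C_2=2C_1/(ab)$. □

We can now prove the main rates.

**Theorem 2.6.** *Let $S\neq\emptyset$.*

*(1) Let $\nabla F$ be Lipschitz continuous, and let $(e_n)$ be generated by the unchanged scheme (1.3)–(1.4) or by Algorithm 2.1. Then $(e_n)$ converges weakly to a point of $S$, and*

$$\|e_n-d_n\|=o(1/n),\qquad\operatorname{dist}(0,\partial\Phi(d_n))=o(1/n),\qquad\Phi(d_n)-\Phi^*=o(1/n).$$

*(2) Let $(e_n)$ be generated by Algorithm 2.1 with $\delta_n\equiv0$. Let $\Omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and vanish exactly at zero. Suppose that*

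$$\|\nabla F(x)-\nabla F(y)\|\le\Omega(\|x-y\|)$$

*on a set containing all $e_n$ and $d_n$. Then, for every accepted $n$,*

$$\operatorname{dist}(0,\partial\Phi(d_n))\le K\,\Omega(1/n),\qquad\Phi(d_n)-\Phi^*\le KD\,\Omega(1/n).$$

*Here $n$ counts the rejected iterations as well, and $K$ depends only on $D$, $\Omega$ and the parameters of the algorithm. If $\Omega(t)=Lt^\nu$ with $0<\nu\le1$, both quantities are $o(n^{-\nu})$ along the accepted indices.*

*Proof.* Consider Algorithm 2.1, and let $p=P_Se_1$. For accepted $n$, (2.1) gives

$$\Phi(d_n)-\Phi^*\le\langle v_n,d_n-p\rangle\le\langle v_n,e_n-p\rangle\le D\|v_n\|,\qquad\|v_n\|\le\frac{2\|r_n\|}{\eta_n}.\tag{2.13}$$

(1) By Lemma 2.2, the step sizes lie in a compact subinterval of $(0,\infty)$, and all large $n$ pass the test. After finitely many iterations are discarded, either sequence is therefore a run of Algorithm 2.1 without rejections. The assertions follow from Theorem 2.5 and (2.13).

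(2) Let $n$ be accepted. If the first term in (1.4) never attains the minimum before iteration $n$, then $\eta_n\ge\eta_1$. Otherwise let $j<n$ be the last index at which it does. The function $t/\Omega(t)$ is nondecreasing by concavity, so (2.9) gives

$$\eta_n\ge\eta_{j+1}\ge\frac{\mu\|r_j\|}{\Omega(\|r_j\|)}\ge\frac{\mu\|r_n\|}{C_1\Omega(\|r_n\|)}.$$

All iterates lie within distance $D$ of $p$, so $\|r_n\|\le R:=D/a$ by (2.1). In both cases we obtain

$$\frac{\|r_n\|}{\eta_n}\le K_1\Omega(\|r_n\|),\qquad K_1=\max\Big\{\frac{R}{\eta_1\Omega(R)},\frac{C_1}\mu\Big\}.\tag{2.14}$$

Write $n=n_k$. If $k\ge n/2$, then $n\|r_n\|\le2k\|r_{n_k}\|$, and (2.10) applies. If $k<n/2$, then more than $n/2$ earlier indices were rejected. In that case Lemma 2.2 and (2.14) give

$$\|r_n\|\le K_1\Omega(R)\,\eta_n\le K_1\Omega(R)B\eta_1\vartheta^{\,n/2-n_0}.$$

Thus, along the accepted indices, $n\|r_n\|$ tends to zero and is bounded by a constant $K_2\ge1$ that depends only on $D$, $\Omega$ and the parameters. By (2.13), (2.14) and concavity,

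$$\|v_n\|\le2K_1\Omega(\|r_n\|)\le2K_1K_2\,\Omega(1/n).$$

Together with (2.13), this proves both bounds. The assertion for $\Omega(t)=Lt^\nu$ follows from $n\|r_n\|\to0$. □

A modulus as in part (2) exists whenever $\nabla F$ is uniformly continuous on bounded sets, and hence always in finite dimensions. Indeed, $\nabla F$ is then bounded on balls, and

$$\|d_n-p\|\le\|e_n-p\|+\bar\eta\|\nabla F(e_n)-\nabla F(p)\|.$$

So all the points lie in one ball, and a uniformly continuous map on a ball has a concave modulus.

We next give a rate for the strongly convergent scheme of [13].

**Theorem 2.7.** *Let $\nabla F$ be Lipschitz continuous, $S\ne\emptyset$ and $u\in\mathbb H$. With $\theta_n$ and $\eta_n$ as in (1.3)–(1.4), let*

$$y_n=e_n-\sigma\theta_n\mathrm E_n,\qquad e_{n+1}=\kappa_nu+(1-\kappa_n)y_n,$$

*where $\kappa_n\in[0,1]$, $\sum_n\kappa_n=\infty$ and $\kappa_n=O(n^{-\alpha})$ for some $\alpha\in(0,1]$. Then $\Phi(d_n)-\Phi^*=o(n^{-\alpha})$.*

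*Proof.* By [13, Theorem 2.5], $(e_n)$ converges strongly to some $\bar e\in S$. We consider only large $n$. By Lemma 2.2(3), Lemma 2.3 applies to the step from $e_n$ to $y_n$, with $s_n\ge s$ for some $s>0$.

Put $\lambda=\bar\eta/\beta$, $h=\Phi_\lambda-\Phi^*$ and $w_n=\nabla h(e_n)$. Lemma 2.4(1) gives

$$h(y_n)\le h(e_n)-\tfrac s2\|w_n\|^2,\qquad s\|v_n\|\le\|y_n-e_n\|\le2\lambda\|w_n\|.$$

In particular, $\|\nabla h(y_n)\|\le3\|w_n\|$. Since $(y_n)$ is bounded, $\|e_{n+1}-y_n\|\le An^{-\alpha}$ for some $A$. The descent lemma for $h$ and Young's inequality give a constant $A'$ such that

$$\begin{aligned}h(e_{n+1})&\le h(e_n)-\tfrac s2\|w_n\|^2+3An^{-\alpha}\|w_n\|+\tfrac{A^2}{2\lambda}n^{-2\alpha}\\&\le h(e_n)-n^{-\alpha}\|w_n\|+A'n^{-2\alpha}.\end{aligned}$$

Fix $\varepsilon\in(0,1/2]$. For large $n$, convexity gives $h(e_n)\le\|w_n\|\|e_n-\bar e\|\le\varepsilon\|w_n\|$. Set $b_n=h(e_n)-2A'\varepsilon n^{-\alpha}$. Using $n^{-\alpha}-(n+1)^{-\alpha}\le n^{-2\alpha}$, we obtain

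$$b_{n+1}\le(1-n^{-\alpha}/\varepsilon)\,b_n.$$

For large $n$ the factor lies in $[0,1-2/n]$, so $\max\{b_n,0\}=O(n^{-2})$. Therefore $\limsup_n n^\alpha h(e_n)\le2A'\varepsilon$. Since $\varepsilon$ is arbitrary, $h(e_n)=o(n^{-\alpha})$.

Finally, use (1.6) together with $\langle v_n,r_n\rangle\ge0$ and $\frac\lambda2\|w_n\|^2\le h(e_n)$. This yields

$$\Phi(d_n)-\Phi^*\le h(e_n)+\tfrac\lambda2\|v_n\|^2\le(1+4\lambda^2/s^2)\,h(e_n).\qquad\square$$

Lemma 2.4 also applies to the framework of [15, 21]. Below, $v\in\partial_\epsilon\Phi(d)$ means that $\Phi(x)\ge\Phi(d)+\langle v,x-d\rangle-\epsilon$ for all $x$.

**Corollary 2.8.** *Let $\Phi$ be any proper, lower semicontinuous and convex function with $S\ne\emptyset$, and let $\rho\in[0,1)$. Suppose that $s_n>0$, $\epsilon_n\ge0$ and*

$$v_n\in\partial_{\epsilon_n}\Phi(d_n),\qquad e_{n+1}=e_n-s_nv_n,\qquad\|e_{n+1}-d_n\|^2+2s_n\epsilon_n\le\rho^2\|e_n-d_n\|^2.$$

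*Then, for every $n$,*

$$\|v_n\|\le\frac{6}{1-\rho^2}\cdot\frac{\max_{i\le n}s_i}{s_n}\cdot\frac D{s_1+\dots+s_n}.\tag{2.15}$$

*In particular, if $\nabla F$ is $L$-Lipschitz, Tseng's method for (1.1) with a constant step $\eta<1/L$ satisfies*

$$\operatorname{dist}(0,\partial\Phi(d_n))\le\frac{6D}{(1-\eta^2L^2)\,\eta\,n}.$$

*Proof.* Put $\lambda=\max_{i\le n}s_i/(1-\rho^2)$. By (2.4), for $i\le n$,

$$\begin{aligned}\|e_{i+1}-x\|^2-\|e_i-x\|^2&\le2s_i(\Phi(x)-\Phi(d_i))-(1-\rho^2)\|e_i-d_i\|^2\\&\le2s_i(\Phi(x)-\Phi_\lambda(e_i)).\end{aligned}$$

Lemma 2.4, with $x=P_Se_1$ and $\xi=0$, now gives

$$s_n\|v_n\|\le2\lambda\|\nabla\Phi_\lambda(e_n)\|\le\frac{6\lambda D}{3\lambda+s_1+\dots+s_{n-1}}.$$

Since $\lambda\ge s_n$, (2.15) follows. Tseng's method satisfies the hypotheses with $s_n=\eta$, $v_n=\mathrm E_n/\eta$, $\epsilon_n=0$ and $\rho=\eta L$. □

## 3. Examples

The following examples are computed exactly. In Sections 3.1–3.3 we take $\ell_n=\delta_n=0$.

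### 3.1. Example in infinite dimensional space

We show that the rates in Theorem 2.6(1) cannot be improved for any $\mu$, $\sigma$ and $\eta_1=\eta$. Let

$$\mathbb H=L_2[0,1],\qquad F=0,\qquad G(x)=\frac12\int_0^1t\,x(t)^2\,dt.$$

Then $\eta_n=\eta$, $\theta_n=1-\mu$, and

$$d_n(t)=\frac1{1+\eta t}\Big(1-\frac{\sigma(1-\mu)\eta t}{1+\eta t}\Big)^{n-1}e_1(t).$$

Also, $\partial\Phi(d_n)=\{v_n\}$ with $v_n(t)=t\,d_n(t)$, and $r_n=\eta v_n$. There is $c>0$ such that, for large $n$, the factor multiplying $e_1(t)$ is at least $c$ on $[0,1/n]$.

Let $(\varepsilon_n)$ be any positive sequence tending to zero. Choose large integers $N_k$ with $N_{k+1}>2N_k$ and $\varepsilon_{N_k}\le8^{-k}$. Let $e_1$ have $L_2$-norm $2^{-k}$ on each interval $[1/(2N_k),1/N_k]$ and vanish elsewhere. Then

$$\|v_{N_k}\|\ge\frac{c\,2^{-k}}{2N_k},\qquad\Phi(d_{N_k})-\Phi^*\ge\frac{c^24^{-k}}{4N_k}.$$

Thus none of the three quantities in Theorem 2.6(1) is $O(\varepsilon_n/n)$.

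### 3.2. Example with a prescribed modulus of continuity

We show that $\Omega(1/n)$ is the exact worst-case order in Theorem 2.6(2). Fix $\Omega$, the parameters of Algorithm 2.1, and $q'\in(q,1)$. Given $N$, put $\zeta=1/(8N)$ and $V=\Omega(\zeta)$.

Let $\mathbb H=\mathbb R$, $G=0$ and $e_1=1$. Let $F'$ be the piecewise linear function with the nodes

$$F'(0)=0,\qquad F'(\zeta)=F'(1-\zeta)=(1-q')V,\qquad F'(1)=V,$$

extended by constants outside $[0,1]$. Then $F$ is convex, $D=1$, and

$$|F'(x)-F'(y)|\le V\min\{1,|x-y|/\zeta\}\le\Omega(|x-y|).$$

As long as $e_n=1$ and $\eta_nV\ge\zeta$, we have $d_n\le1-\zeta$ and $q_n\ge q'$, so $n$ is rejected. Since $(\eta_n)$ is nonincreasing, every accepted $n$ therefore has $|r_n|\le\eta_nV<\zeta$. By (2.1), every accepted $n\le N$ has $d_n\ge1-2N\zeta=3/4$. As $V\ge\Omega(1/N)/8$, such an index satisfies

$$F'(d_n)\ge\frac{1-q'}8\,\Omega(1/N),\qquad\Phi(d_n)-\Phi^*\ge\frac{1-q'}{16}\,\Omega(1/N).$$

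The function $F'$ is Lipschitz with constant at most $8N\Omega(1)$, so Lemma 2.2 allows only $O(\log N)$ rejections. Hence, for large $N$, these lower bounds hold at an accepted index $n\in[N/2,N]$.

### 3.3. Divergence without the test

Let $\mathbb H=\mathbb R$, $F(x)=x^4/4$ and $G=0$. Run the unchanged scheme (1.3)–(1.4) with $\mu=1/2$, $\sigma=1$, $e_1=1$ and $\eta_1=2$. If $\eta_ne_n^2=2$, then

$$d_n=-e_n,\qquad\mathrm E_n=-2e_n,\qquad\theta_n=\tfrac12,\qquad e_{n+1}=2e_n,\qquad\eta_{n+1}=\eta_n/4.$$

So $\eta_{n+1}e_{n+1}^2=2$, and induction gives $e_n=2^{n-1}$. Thus Theorem 2.5(1) fails without the test, even for a convex polynomial.

### 3.4. Dependence on the relative error

Let $\Phi$ be the indicator function of $\{0\}\subset\mathbb R$. The choices $s_n=1$, $\epsilon_n=0$, $d_n=0$ and $e_{n+1}=-\rho e_n$ satisfy the hypotheses of Corollary 2.8, with $|v_n|=(1+\rho)\rho^{n-1}D$. For $n\ge2$ and $\rho=1-1/n$, we have $\rho^{n-1}\ge1/3$, and hence

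$$|v_n|\ge\frac{3D}{4(1-\rho^2)n}.$$

So the factor $(1-\rho^2)^{-1}$ in (2.15) has the correct order as $\rho\uparrow1$.

## 4. Conclusion

Under the hypotheses of the weak convergence theorem of [13], the same algorithm has sharp $o(1/n)$ last-iterate rates for the objective gap, the subgradient norm and the fixed point residual. With an acceptance test, weak convergence extends to all continuous gradients. When also $\delta_n\equiv0$, a concave modulus $\Omega$ gives the order $\Omega(1/n)$ at accepted iterations, and this order is attained in the worst case. These rates rest on Lemma 2.4, which applies to other proximal methods with relative errors as well. We have not treated additive increments $\delta_n$ under a general modulus, and for the anchored scheme we have proved a rate only for the objective gap.

## References

[1] Ambrosio, L.; Gigli, N.; Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel, 2008.

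[2] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, Cham, 2017.

[3] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), 1209–1238.

[4] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.

[5] Cai, X.; Gu, G.; He, B. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Comput. Optim. Appl.* **57** (2014), 339–363.

[6] Cai, Y.; Oikonomou, A.; Zheng, W. Finite-time last-iterate convergence for learning in multi-player games. *Adv. Neural Inf. Process. Syst.* **35** (2022).

[7] Davis, D.; Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* **29** (2019), 207–239.

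[8] Davis, D.; Yin, W. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 115–163, Springer, Cham, 2016.

[9] Gorbunov, E.; Loizou, N.; Gidel, G. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In *Proc. AISTATS*, PMLR **151**, 2022.

[10] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29** (1991), 403–419.

[11] He, B. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35** (1997), 69–76.

[12] Jiang, L.; Tang, K.; Zhang, Z. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026).

[13] Kankam, K.; Kesornprom, S.; Tan, B.; Cholamjiak, W.; Sukson, P.; Cholamjiak, P. A novel forward-backward optimization scheme for dementia screening via extreme learning machines. *Carpathian J. Math.* **43** (2027), no. 1, 209–231.

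[14] Monteiro, R. D. C.; Svaiter, B. F. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* **20** (2010), 2755–2787.

[15] Monteiro, R. D. C.; Svaiter, B. F. Convergence rate of inexact proximal point methods with relative error criteria for convex optimization. Preprint, Optimization Online, 2010.

[16] Oikonomidis, K.; Laude, E.; Latafat, P.; Themelis, A.; Patrinos, P. Adaptive proximal gradient methods are universal without approximation. In *Proc. ICML*, PMLR **235**, 2024.

[17] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[18] Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **27** (2017), 2153–2181.

[19] Shamir, O.; Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *Proc. ICML*, PMLR **28**, 2013.

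[20] Shehu, Y. Strong hierarchical selection for inertial forward-backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026).

[21] Solodov, M. V.; Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999), 323–345.

[22] Tran-Dinh, Q. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192 (2023).

[23] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.
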